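# Wavering Users in Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interactive constraint acquisition system builds a constraint model from a user's answers to partial queries. Tsouros, Stergiou and Bessiere showed that this remains possible when the user is unsure about some constraints, provided that the reply is "I don't know" whenever only uncertain constraints are violated. Their query bound is linear in the size of the bias. We allow the user to give any answer on such examples, right or wrong, and to change it. Consider a fixed language with arities between $a$ and $k\ge2$, and $n$ variables with a common domain. Given bounds $m$ on the total number of constraints and $u\ge1$ on the number of uncertain ones, our deterministic polynomial-time algorithm asks $O\big(m(u^{k-a}+m^{(k-\max(a,2))/2})\log n\big)$ queries. Its output implies the certain constraints and is implied by the certain and uncertain ones together. For the user of Tsouros et al., it learns both of these networks up to equivalence. In the worst case over languages, and for $m\ge2$ and $n\ge16km^2$, the bound is optimal up to a factor $\log n$. It is then optimal up to a constant if $a=k$, $k=2$ or $u\ge\sqrt m$.

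## 1 Introduction

Constraint solvers need a model, and many people who can recognize a solution to their problem cannot write one. Interactive constraint acquisition builds the model by asking them to classify assignments. The standard method, used in QuAcq2 [7], takes a rejected assignment and locates a violated constraint by binary search over its variables. Its query bound has a term linear in the size of the bias $B$, the set of candidate constraints. Bessiere, Carbonnel and Katsirelos [8] obtain $O(n\log n)$ queries on $n$ variables for a class of special languages. Both results assume a user who is always right.

Tsouros, Stergiou and Bessiere [14] introduced uncertainty into this setting, following the consistently ignorant teacher of Frazier et al. [12]. Besides the target network $C_T$, there is a network $C_{OM}$ of constraints about which the user is unsure. Their main theorem is the correctness of an algorithm, MQuAcq-2-OM2, that learns certain and uncertain constraints of normalized networks. For a language $\Gamma$, it asks
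$$O\big((|C_T|+|C_{OM}|)(\log n+|\Gamma|)+|B|\big)$$
queries. This result has two limitations:

1. The user must report uncertainty every time it matters. An unsure person may instead guess, or overlook the doubt in one example and notice it in the next.
2. For arity $k$, the term $|B|$ can be of order $n^k$, however small the target is.

Other kinds of unreliable answers have been studied in learning theory. They include random omissions [5], a bounded number of malicious omissions or errors [4], unreliable answers near the boundary of a concept [9], and arbitrary answers between two thresholds in group testing [11]. In constraint acquisition, Belmecheri et al. [6] report that wrong answers derail QuAcq-like methods. Their alternative, FastCA, tests the candidates one at a time and is again linear in $|B|$.

The closest bounds without a term like $|B|$ concern learning a hypergraph with $m$ edges from a faultless oracle. For fixed edge sizes between $a$ and $k$, Angluin and Chen [3] give a randomized algorithm with $m^{1+(k-a)/2}\,\mathrm{poly}(\log n)$ queries. Abasi, Bshouty and Mazzawi [1] give a deterministic one with $O(m^{k/2+3/2}+m\log n)$ queries. Chang, Fu and Shih [10] use $O(m^{(k+1)/2}+m\log n)$ queries when $a=k$.

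We address both limitations. Our user is *wavering*: an example that violates only uncertain constraints may receive any of the three answers, and there is no limit on the number of wrong answers. Let the arities lie between $a$ and $k$, and put $b=\max(a,2)$ and
$$\Phi(m,u)=m\big(u^{k-a}+m^{(k-b)/2}\big).$$
Suppose the language is fixed, the variables share a domain, and bounds $m\ge|C_T\cup C_{OM}|$ and $u\ge|C_{OM}|$ are given, with $1\le u\le m$. Our algorithm, WavAcq, then asks $O(\min\{\Phi(m,u)\log n,\ |B|\})$ queries and returns a network lying between $C_T\setminus C_{OM}$ and $C_T\cup C_{OM}$. The networks need not be normalized. For the user of [14], it learns both networks up to equivalence, and the bounds need not be given.

We also prove that some such language requires $\Omega(mu^{k-a}\log n+m^{1+(k-b)/2})$ queries when $m\ge2$ and $n\ge16km^2$, even with randomization. In this range, the worst-case cost of a wavering user is therefore

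- $\Theta(m\log n)$ if all constraints have the same arity, as for a faultless user;
- $\Theta(mu\log n)$ for unary and binary constraints;
- $\Theta(mu^{k-a}\log n)$ whenever $u\ge\sqrt m$.

Section 2 fixes the model. Section 3 describes and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Background

The *vocabulary* is a set $X$ of $n\ge2$ variables with finite domains. A *constraint* $c$ applies a relation of the *language* $\Gamma$ to a sequence of distinct variables. The set $var(c)$ of these variables is its *scope*, and $|var(c)|$ is its *arity*. A *network* is a set of constraints, and it is *normalized* if no two of them have the same scope. The *bias* $B$ is a known network containing $C_T$ and $C_{OM}$.

All arities in $B$ lie between $a\ge1$ and $k\ge2$. We treat $k$ as a constant, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ in Sections 3 and 4 depend on $k$ only. Logarithms are in base 2.

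A *literal* is a variable with a value from its domain. An *example* is a set of literals on distinct variables. It *violates* $c$ if it assigns all of $var(c)$ and the resulting tuple is not in the relation. Otherwise it *satisfies* $c$. Constraints that no example violates are discarded. We write $\kappa_B(e)$ for the set of constraints of $B$ that $e$ violates, and $sol(C)$ for the set of complete examples satisfying $C$.

We write $C\models C'$ if every example, partial or complete, that satisfies $C$ also satisfies $C'$. This implies $sol(C)\subseteq sol(C')$. We write $C\equiv C'$ if $C\models C'$ and $C'\models C$.

Let
$$K=C_T\setminus C_{OM},\qquad U=C_T\cup C_{OM}.$$
An example is *doubtful* if it satisfies $K$ but not $U$. A *query* asks the user to classify an example.

**Definition 1.** A *wavering* user answers "no" on examples that violate a constraint of $K$, and "yes" on examples that satisfy $U$. On a doubtful example, the answer is any of "yes", "no" and "I don't know", and may depend on the whole interaction so far. A wavering user is *steady* if the answer on doubtful examples is always "I don't know".

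The user of [14] is the steady one. A wavering user may answer exactly as any network between $K$ and $U$ would, so in general neither $K$ nor $U$ can be identified. We therefore ask for networks $C_L,C_{L_{OM}}\subseteq B$ such that
$$U\models C_L\cup C_{L_{OM}}\qquad\text{and}\qquad C_L\models K. \tag{1}$$
Both $C_L$ and $C_L\cup C_{L_{OM}}$ then classify correctly every example that is not doubtful.

## 3 Acquisition from a Wavering User

Binary search for a scope can fail even when the user never gives a wrong classification.

*Example 1.* Let $B$ consist of the constraints $x_i\ne x_j$ on four variables, with $C_T=\emptyset$ and $C_{OM}=\{x_1\ne x_2\}$. The user says "I don't know" on complete doubtful examples and "yes" on all others. On the example $(1,1,2,2)$, every query of the function *FindScope-OM* of [14] is answered "yes". The function returns all four variables, a scope on which $B$ has no constraint.

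Our algorithm never searches for the cause of a rejection. It refutes candidates through accepted queries, and uses rejections to adjust weights that guide the later queries.

### 3.1 Reducing Acquisition to Clearing Probes

A *palette* is a set of literals with at most $k$ literals per variable. A family of palettes is *sufficient* if, for every example $e$ on at most $k$ variables, some palette contains an example $e'$ on the same variables with $\kappa_B(e')=\kappa_B(e)$. Let $t$ be the size of such a family. In the following two cases, $t$ does not depend on $n$.

- *The variables share a domain.* Call two tuples of the same length $i\le k$ equivalent if every relation of $\Gamma$, applied to every sequence of positions, has the same truth value on both. Choose one tuple per class, and form a palette by giving its values to every variable. Then $t\le k2^{k^k|\Gamma|}$, whatever the size of the domain.
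- *The domains have at most $d$ values.* Number the values of each domain, and form one palette for each nonempty set of at most $k$ numbers. Then $t\le d^k$.

Fix a palette. A *probe* is an example contained in the palette that has between $a$ and $k$ literals. A *nogood* of $c$ is a probe on exactly $var(c)$ that violates $c$. A constraint has at most $k^k$ nogoods, and an example within the palette violates it if and only if it contains one of them.

WavAcq makes two passes. In pass 1, a query is *accepted* if the answer is "yes". In pass 2, it is accepted if the answer is "yes" or "I don't know". Other queries are *rejected*. A probe is *cleared* once it is contained in a query accepted during the current pass. The function *Sift* clears probes in bulk.

**Algorithm 1** WavAcq

```
Input:  B, a sufficient family of palettes, bounds m and u
Output: C_L, C_LOM
1: for pass i = 1, 2 do
2:     for each palette V do
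3:         Sift(V, k^k·m, k^k·u), interrupted after |B| queries
4:         if it was interrupted then
5:             ask every nogood in V of every constraint of B
6:     L_i ← the constraints of B violated by no query accepted in pass i
7: return C_L ← L_2 and C_LOM ← L_1 \ L_2
```

### 3.2 Clearing Probes

From here to the end of Proposition 1, the integers $1\le u\le m$ are the parameters of *Sift*, and $\Phi=\Phi(m,u)$. Let $N$ be the least power of 2 that is at least $(kn+1)^k$, so that there are at most $N$ probes.

For a function $f$ on sets of literals, write $f[I]=\sum_{z\subseteq I}f(z)$. A *weighting* is a nonnegative function, with total at most 1, on the nonempty sets of at most $k$ literals.

*Sift* treats the probes in order of size. Each pending probe $S$ keeps its own explanation of the rejections, made under the hypothesis that $S$ violates nothing. The explanation consists of a weighting $\mu_S$ for nogoods of certain constraints and a weighting $\nu_S$ for nogoods of uncertain ones. A query $I$ is *light* for $S$ if
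$$m\,\mu_S[I]+u\,\nu_S[I]\le 1/4 .$$
When a light query is rejected, $S$ revises its weightings by the doubling rule of Littlestone's Winnow [13], and its priority drops slightly. After too many revisions the hypothesis is refuted and $S$ is abandoned.

**Algorithm 2** Sift

```
Input: a palette V, integers m and u
 1: for j = a, ..., k do
 2:     R ← the uncleared probes S of size j such that
            every probe properly contained in S is cleared
 3:     for each S in R do
 4:         r_S ← 0
 5:         ν_S ← 1/N on each probe not contained in S, 0 elsewhere
 6:         μ_S ← 1/N on each uncleared probe not contained in S, 0 elsewhere
 7:     while R is not empty do
 8:         π ← the distribution on R proportional to (1 − 1/(2m))^(r_S)
 9:         ask the example I given by Lemma 2
10:         if I is accepted then remove from R every S contained in I
11:         else
12:             remove I from R, if it is there
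13:             for each S in R for which I is light do
14:                 double μ_S(z) and ν_S(z) for every z contained in I
15:                 divide μ_S by 1 + 1/(4m) and ν_S by 1 + 1/(4u)
16:                 r_S ← r_S + 1
17:                 if r_S > 4m log N then remove S from R
```

Like the $max_B$ heuristic [15], line 9 looks for a query that settles many candidates if it is accepted. Here the query must also be light for many pending probes, so that a rejection is equally useful.

**Analysis of WavAcq.** Two lemmas show that such a query always exists. We then analyze *Sift* and deduce the main theorem.

The first lemma deals with a single pair of weightings. It is a weighted counterpart of the independent covering families of Angluin and Chen [3]. Its separate treatment of sets of large degree follows the treatment of frequent variables in [1]. Put $W=\max(u,\lceil\sqrt{2m}\rceil)$.

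**Lemma 1.** *Let $1\le j\le k$, and let $\pi$ be a probability distribution on a family $R$ of sets of $j$ literals. Let $\mu,\nu$ be weightings and $w=m\mu+u\nu$. Suppose that $\mu$ vanishes on the proper subsets of members of $R$, and that $w[S]\le1/32$ for every $S\in R$. Then a set $J$ of literals with $w[J]\le1/8$ and $\pi[J]=\Omega(1/\Psi)$ can be found in polynomial time, where*

*(i) $\Psi=W^j+m$ in general;*

*(ii) $\Psi=mW^{j-a}$ if $2\le a\le j$ and $w$ vanishes on sets of size less than $a$.*

*Proof.* We will give each $S\in R$ a *plan* $(H,\theta)$, where $H\subseteq S$ and $\theta$ is a positive integer. The *cost* of the plan is $\theta^{j-|H|}$. Its *class* $\mathcal C$ consists of the members of $R$ that receive it, and $\Lambda$ denotes their union. We require:

> (∗) For every $S\in\mathcal C$, $A\subseteq S$ and $i\ge1$, the sets $z\subseteq\Lambda$ with $z\cap S=A$ and $|z\setminus S|=i$ have total $w$-weight at most $\theta^i$.

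*Step 1: plans of total cost $O(\Psi)$ suffice.* If the costs of the distinct plans sum to $O(\Psi)$, some plan has $\pi(\mathcal C)/\theta^{j-|H|}=\Omega(1/\Psi)$. Form $J$ by adding to $H$ each literal of $\Lambda\setminus H$ independently with probability $p=2^{-k-6}/\theta$. For $S\in\mathcal C$, property (∗) gives
$$\mathbb E\big(w[J]\mid S\subseteq J\big)\le w[S]+2^k\sum_{i\ge1}(p\theta)^i\le\frac1{16}.$$
Hence the random variable
$$F=(1-8w[J])\sum_{S\in\mathcal C,\ S\subseteq J}\pi(S)$$
satisfies $\mathbb EF\ge\frac12\pi(\mathcal C)p^{j-|H|}=\Omega(1/\Psi)$. An outcome with $F\ge\mathbb EF$ has $w[J]<1/8$ and $\pi[J]\ge F$. Since $F$ is a polynomial of degree at most $2k$ in independent bits, the method of conditional expectations finds such an outcome in polynomial time.

*Step 2: plans for (i).* Let $d_i(A)$ be the total $w$-weight of the supersets of $A$ of size $|A|+i$. The weight in (∗) is at most $d_i(A)$. As $w$ has total at most $2m$, we have
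$$\sum_A d_1(A)\le2km,\qquad \sum_A\sum_{i\ge1}d_i(A)\le2^{k+1}m,\qquad d_i(A)\le W^i\ \text{ for } i\ge2. \tag{2}$$
Call a nonempty set $A$ a *hub* if $d_1(A)>W$. There are at most $2km/W\le kW$ hubs.

Given $S$, let $H$ be the union of the hubs contained in $S$. Let $\theta=\max(W,\lceil d_1(H)\rceil)$ if $|H|=j-1$, and $\theta=W$ otherwise.

We check (∗). If $H=S$, then $\Lambda=S$ and there is nothing to prove. Otherwise, by (2), only the case $i=1$ with $d_1(A)>W$ needs attention. Then $A$ is a hub or is empty, so $A\subseteq H$.

- If $|A|=j-1$, then $A=H$ and $d_1(A)\le\theta$.
- If $|A|\le j-2$, consider $z=A\cup\{v\}$ with $v\in\Lambda$. Some member of $\mathcal C$ contains $v$. It also contains $H$, so it contains $z$ properly, and $\mu(z)=0$. The weight in (∗) thus comes from $u\nu$ alone and is at most $u\le\theta$.

A plan with $\theta>W$ costs at most $2d_1(H)$, so these plans cost $O(m)$ in total. A set $H$ of size $h$ is a union of at most $h$ hubs. Thus there are at most $(kW+1)^h$ plans with $|H|=h$ and $\theta=W$, each of cost $W^{j-h}$. The total cost is $O(W^j+m)$.

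*Step 3: plans for (ii).* Keep the plans of Step 2 for the sets $S$ that contain a hub. Property (∗) still holds for them, because its proof used only that all members of the class contain $H$.

Every hub now has at least $a-1$ literals. A nonempty $H$ of size $h$ is therefore the union of one hub and at most $h-a+1$ others. These plans cost at most
$$O(m)+\sum_{h=a-1}^{j}\frac{2km}{W}(kW+1)^{h-a+1}W^{j-h}=O(mW^{j-a}).$$

Now let $S$ contain no hub. For $A\subseteq S$, let $\theta(A)$ be the least positive integer with $d_i(A)\le\theta(A)^i$ for all $i\ge1$. Since $d_1(\emptyset)=0$, (2) gives $\theta(A)\le W$. Give $S$ the plan $(H,\theta(H))$, where $H\subseteq S$ maximizes $\theta(H)$, taking $H=\emptyset$ if the maximum is 1. Property (∗) is immediate.

The plan $(\emptyset,1)$ costs 1. If $\theta=\theta(H)\ge2$, some $i$ has $d_i(H)>(\theta-1)^i\ge(\theta/2)^i$. As $d_i(H)>0$, we have $|H|+i\ge a$, and so
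$$\theta^{j-|H|}\le\theta^i\,\theta^{j-a}\le2^k d_i(H)\,W^{j-a}.$$
By (2), these costs sum to $O(mW^{j-a})$. □

In *Sift*, each probe has its own weightings, and a probe may be heavily blamed by the others. To deal with this, we condition on a largest set of literals shared by many pending probes. This device is familiar from work on sunflowers [2].

**Lemma 2.** *Let $\pi$ be a probability distribution on a family $R$ of probes of size $j$. For each $S\in R$, let $\mu_S,\nu_S$ be weightings that are supported on probes and vanish on the subsets of $S$. Suppose that each $\mu_S$ also vanishes on the proper subsets of all members of $R$. Then one can find in polynomial time an example $I$ within the palette such that either*

*(A) $I\in R$ and $\pi(I)=\Omega(1/\Phi)$; or*

*(B) $\pi[I]=\Omega(1/\Phi)$, and the probes for which $I$ is light have total probability $\Omega(m/\Phi)$.*

*Proof.* Put $\eta=2^{-k-5}$ and $\lambda=4u/\eta$. Write $\pi\langle A\rangle$ for the total probability of the members of $R$ that contain $A$. Let $A$ be a largest set with
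$$a\le|A|\le j-1\qquad\text{and}\qquad\pi\langle A\rangle\ge\lambda^{-(|A|-a+1)},$$
or $A=\emptyset$ if there is none. Let $\rho=\pi\langle A\rangle$. In both cases,
$$\rho\ge\lambda^{-(k-a)}=\Omega(m/\Phi).$$
Let $\mu$ and $\nu$ be the averages of $\mu_S$ and $\nu_S$ under $\pi$ conditioned on $S\supseteq A$, and let $w=m\mu+u\nu$. Then $w$ vanishes on the subsets of $A$, and $\mu$ vanishes on the proper subsets of members of $R$.

Call $z$ *heavy* if $w(z)>\eta$. A member $S\supseteq A$ of $R$ can contain a heavy $z$ in two ways.

- *$A\cup z\ne S$.* Then $\mu(z)=0$, so $\nu(z)>\eta/u$. There are at most $u/\eta$ such sets $z$. The set $A\cup z$ is larger than $A$, and its size is between $a$ and $j-1$. The choice of $A$ gives $\pi\langle A\cup z\rangle\le\rho/\lambda$. These members $S$ have total probability at most $\rho/4$.
- *$A\cup z=S$.* There are at most $2m/\eta$ heavy sets, hence at most that many such members. If one of them has probability at least $\rho\eta/(8m)$, it satisfies (A) and we are done. Otherwise they have total probability at most $\rho/4$.

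We may thus assume that the members $S\supseteq A$ with no heavy subset have total probability at least $\rho/2$. Each of them has $w[S]\le2^k\eta=1/32$.

Apply Lemma 1 to the sets $S\setminus A$ for these members, with their conditional distribution, after moving the weight of each $z$ to the nonempty set $z\setminus A$. The moved weight inside a set $J$ is $w[A\cup J]$. The hypothesis on $\mu$ holds because $z\setminus A\subsetneq S\setminus A$ implies $z\subsetneq S$. We obtain $J$ with
$$w[A\cup J]\le1/8\qquad\text{and}\qquad\pi[A\cup J]=\Omega(\rho/\Psi).$$

We claim that $\Psi/\rho=O(\Phi)$. Note that $W^{k-a+1}=O(\Phi)$, since $u\le m$ and $b\le a+1$.

- If $A=\emptyset$ and $a\ge2$, part (ii) gives $\Psi/\rho=mW^{j-a}=O(\Phi)$.
- If $A=\emptyset$ and $a=1$, part (i) gives $\Psi/\rho\le W^{k}+m=O(\Phi)$.
- If $|A|=i\ge a$, part (i) gives $\Psi/\rho=O\big(u^{i-a+1}(W^{j-i}+m)\big)$. As $i\le k-1$, this is $O(W^{k-a+1}+mu^{k-a})=O(\Phi)$.

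The set $A\cup J$ may have several literals on one variable. Keep one of them at random, independently for each variable. Every probe contained in $A\cup J$ survives with probability at least $k^{-k}$. Conditional expectations therefore give an example $I\subseteq A\cup J$ with $\pi[I]=\Omega(1/\Phi)$.

Finally, $w[I]\le1/8$, and $w[I]$ is the conditional mean of $m\mu_S[I]+u\nu_S[I]$ given $S\supseteq A$. By Markov's inequality, $I$ is light for probes of total probability at least $\rho/2=\Omega(m/\Phi)$. This proves (B). □

**Proposition 1.** *Whatever the answers, Sift asks $O(\Phi\log n)$ queries and runs in time polynomial in $n$ and $m$.*

*Moreover, let $\mathcal K\subseteq\mathcal U$ be families of probes with $|\mathcal U|\le m$ and $|\mathcal U\setminus\mathcal K|\le u$. Suppose that every query containing a member of $\mathcal K$ is rejected, and that every query within the palette containing no member of $\mathcal U$ is accepted. Then, when Sift ends, every probe containing no member of $\mathcal U$ is cleared.*

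*Proof.* Line 14 adds at most $1/(4m)$ to the total of $\mu_S$ and at most $1/(4u)$ to that of $\nu_S$. After line 15, both are again weightings. The other hypotheses of Lemma 2 hold after lines 2–6. They persist because zero weights stay zero and $R$ only shrinks.

*Number of queries.* For a fixed $j$, consider
$$\Pi=\sum_{S\in R}\Big(1-\frac1{2m}\Big)^{r_S}.$$
Initially $\Pi\le N$. While $R\ne\emptyset$ we have $\Pi\ge N^{-4}$, because $r_S\le4m\log N$ and $(1-\frac1{2m})^m\ge\frac12$.

In case (A) of Lemma 2, either outcome removes $I$ from $R$. In case (B), acceptance removes a fraction $\Omega(1/\Phi)$ of $\Pi$. Rejection takes terms making up a fraction $\Omega(m/\Phi)$ of $\Pi$, and removes them or multiplies them by $1-\frac1{2m}$. So every query multiplies $\Pi$ by at most $1-\Omega(1/\Phi)$, and the loop ends after $O(\Phi\log N)$ queries. All weights are rationals of polynomial length, which gives the time bound.

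*Clearing.* Let the probe $S$ contain no member of $\mathcal U$. We use induction on $j=|S|$. The probes properly contained in $S$ are cleared before stage $j$. Hence $S$ is already cleared or enters $R$. In the second case, consider
$$P=\prod_{z\in\mathcal K}\mu_S(z)\prod_{z\in\mathcal U\setminus\mathcal K}\nu_S(z).$$
No member of $\mathcal U$ is contained in $S$, and no member of $\mathcal K$ is ever cleared. So initially $P\ge N^{-m}$.

A rejected query contains a member of $\mathcal U$. Each revision of the weightings of $S$ therefore multiplies $P$ by at least
$$2\Big(1+\frac1{4m}\Big)^{-m}\Big(1+\frac1{4u}\Big)^{-u}\ge2e^{-1/2}>2^{1/4}.$$
Since $P\le1$, we always have $r_S\le4m\log N$, and line 17 never removes $S$. Line 12 does not remove it either, because the query $S$ would be accepted. So $S$ leaves $R$ at line 10 and is cleared. □

We now return to bounds $m$ and $u$ on numbers of constraints.

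**Theorem 1.** *Let $C_T,C_{OM}\subseteq B$ be arbitrary networks. Suppose that WavAcq is given $t$ palettes forming a sufficient family, and integers $1\le u\le m$ with $|C_T\cup C_{OM}|\le m$ and $|C_{OM}|\le u$. Then, for every wavering user:*

1. *The output satisfies (1).*
2. *If the user never says "no" on a doubtful example, then $C_L\equiv C_T\setminus C_{OM}$.*
3. *If the user never says "yes" on a doubtful example, then $C_L\cup C_{L_{OM}}\equiv C_T\cup C_{OM}$.*

*The algorithm is deterministic, runs in time polynomial in $n,m,t$ and $|B|$ (with constraint checks at unit cost), and asks*
$$O\big(t\cdot\min\{\Phi(m,u)\log n,\ |B|\}\big)$$
*queries.*

*Proof.* Call a pair of networks $K'\subseteq U'\subseteq U$ *valid* for a pass if $|U'\setminus K'|\le u$, the pass rejects every query violating a constraint of $K'$, and it accepts every query satisfying $U'$. We show that the result $L$ of the pass then satisfies
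$$U'\models L\models K'. \tag{3}$$

*Soundness.* Let $e$ satisfy $U'$ and violate some $c\in B$. Apply sufficiency to the restriction of $e$ to $var(c)$. This gives a palette and a nogood $e'$ of $c$ in it that satisfies $U'$.

If the call of *Sift* on this palette is interrupted, $e'$ is asked at line 5 of WavAcq and accepted. Otherwise, apply Proposition 1 with $\mathcal K$ and $\mathcal U$ the sets of nogoods of $K'$ and $U'$. We have $|\mathcal U|\le k^km$ and $|\mathcal U\setminus\mathcal K|\le k^ku$, so $e'$ is cleared. In both cases an accepted query violates $c$, so $c\notin L$. Hence $e$ satisfies $L$.

*Completeness.* No accepted query violates a constraint of $K'$, so $K'\subseteq L$. This proves (3).

The pair $(K,U)$ is valid for both passes, and $C_L\cup C_{L_{OM}}=L_1\cup L_2$. This gives item 1. Under the hypothesis of item 2, the pair $(K,K)$ is valid for pass 2, so $L_2\equiv K$. Under that of item 3, the pair $(U,U)$ is valid for pass 1, so $L_1\models U$, and item 1 gives the converse for $L_1\cup L_2$.

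The bounds on queries and time follow from Proposition 1, since $\Phi(k^km,k^ku)=O(\Phi(m,u))$ and line 5 asks at most $k^k|B|$ queries. □

For a steady user, items 2 and 3 both apply. The output may contain redundant constraints, but it predicts the user's answer to every possible query, so nothing further can be learned.

The next two results remove the need for $m$ and $u$ in important cases and reduce the dependence on the language. In both, $m$ stands for $\max(1,|C_T\cup C_{OM}|)$.

**Proposition 2.** *Suppose that $a=k$, or that the user is known to be steady. Given $t$ palettes forming a sufficient family, items 1–3 of Theorem 1 can be achieved without any bound on the networks, using $O(t\cdot\min\{m^{1+(k-b)/2}\log n,\ |B|\})$ queries.*

*Proof.* Replace each call of *Sift* by the following loop over $s=1,2,4,\dots$, again interrupted after $|B|$ queries. Run *Sift*$(V,s,s)$ if $a=k$, and *Sift*$(V,s,1)$ otherwise. If there are then at most $s$ inclusion-minimal uncleared probes, ask each of them. Stop if every uncleared probe now contains a probe that was asked and rejected.

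On stopping, every probe satisfying $U'$ is cleared, for every valid pair $(K',U')$. This is all that the proof of (3) needs. It remains to show that the loop stops once $s\ge k^km$. Proposition 1 applies at that point.

- If $a=k$, every uncleared probe is a nogood of $U$. There are at most $s$ of them, and once asked, each is cleared or rejected.
- If the user is steady, each pass has a valid pair with $K'=U'$. The cleared probes are then exactly those satisfying $U'$. So the minimal uncleared probes are nogoods of $U'$. There are at most $s$ of them, and all are rejected.

Each iteration costs $O(s^{1+(k-b)/2}\log n)$ queries, and these costs sum geometrically. □

**Proposition 3.** *Suppose that $a=k$, the variables share a domain, and $C_T\cup C_{OM}$ is normalized. Then items 1–3 of Theorem 1 can be achieved without any bound on the networks, using $O(\min\{|\Gamma|\,m\log n,\ |B|\})$ queries.*

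*Proof.* We modify each pass so that (3) holds for every valid pair $(K',U')$. For each relation used in $B$, choose one forbidden tuple and form a palette from its values. Run the loop of Proposition 2, without interruption, on these at most $|\Gamma|$ palettes.

If $U'$ has no constraint on $var(c)$, then $c$ has a nogood that satisfies $U'$, so an accepted query violates $c$. The constraints violated by no accepted query therefore occupy at most $m$ scopes, including all scopes of $K'$.

For each of these scopes $Y$, let $B_Y$ be the set of constraints of $B$ with scope $Y$, and start with all of them as candidates. While two candidates disagree on an example on $Y$, ask it and delete the candidates that contradict the outcome. Let $c$ be a remaining candidate. Ask one example on $Y$ that violates $c$. For each $c'\in B_Y$ with $c'\not\models c$, also ask one that violates $c$ and satisfies $c'$. Put $c$ in $L$ if all these last queries are rejected. This takes at most $2|B_Y|\le2k!\,|\Gamma|$ queries.

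If $K'$ has a constraint on $Y$, it determines all outcomes on $Y$. So $c$ is equivalent to it and is put in $L$. Conversely, if $c$ is put in $L$, then $U'$ has a constraint $c'$ on $Y$. We have $c'\models c$, since otherwise the query chosen for $c'$ would have been accepted. This proves (3).

The pass costs $O(|\Gamma|m\log n)$ queries. If it reaches $|B|$ queries, abandon it and apply the procedure above to every scope of $B$, at a cost of at most $2|B|$. □

## 4 Lower Bounds

Let the domain be $\{0,1\}$. Let $B_{a,k}$ contain, for each set of between $a$ and $k$ variables, the constraint that they are not all 1. We identify a constraint with its scope, and an example with the set of variables to which it assigns 1. An example then violates exactly the constraints it contains.

We require less than (1). A learner *succeeds* if it outputs a set $L$ of complete examples, in any representation, with $sol(U)\subseteq L\subseteq sol(K)$.

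The first term below comes from a single user who is compatible with many instances at once. The second comes from the construction of Angluin and Chen [3], which we include for completeness.

**Theorem 2.** *Let $m\ge2$, $1\le u\le m$ and $n\ge16km^2$. Consider a randomized learner for $B_{a,k}$ that is given $m$ and $u$ and asks at most $q$ queries. Suppose that it succeeds with probability at least $2/3$ for every wavering user whenever $|C_T\cup C_{OM}|\le m$ and $|C_{OM}|\le u$. Then*
$$q=\Omega\big(mu^{k-a}\log n+m^{1+(k-b)/2}\big).$$

*Proof. First term.* Let $v=\min(u,\lfloor m/2\rfloor)\ge u/3$, $h=\lceil m/2\rceil$ and $s=\lfloor n/(2h)\rfloor\ge\sqrt n$. Choose disjoint sets of variables $Z,G,Y_1,\dots,Y_h$ with
$$|Z|=a-1,\qquad|G|=v+k-a,\qquad|Y_i|=s.$$
For each $(k-a)$-subset $J$ of $G$, independently, form a set $T_J$ by drawing one variable uniformly from each $Y_i$. The user answers "no" if the example contains $Z\cup J\cup\{y\}$ for some $J$ and some $y\in T_J$, and "yes" otherwise.

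For each $J$, define an instance by
$$C_T=\{Z\cup J\cup\{y\}:y\in T_J\},\qquad C_{OM}=\{Z\cup\{g\}:g\in G\setminus J\}.$$
It has $h+v\le m$ constraints, of which $v\le u$ are uncertain. Our user is a wavering user for every one of these instances. Indeed, a violation of $C_T$ is answered "no". An example answered "no" because of some $J'\ne J$ contains $Z\cup\{g\}$ for $g\in J'\setminus J$, so it violates a constraint of $C_{OM}$.

The learner's run does not depend on which instance we have in mind. So, for each $J$, its output succeeds for instance $J$ with probability at least $2/3$. A successful output determines $T_J$: for $y\in Y_1\cup\dots\cup Y_h$, the complete example $Z\cup J\cup\{y\}$ lies outside $sol(K)$ if $y\in T_J$, and in $sol(U)$ otherwise.

Let $Q$ consist of the learner's random bits and the answers it receives. By Fano's inequality, the mutual information satisfies
$$I(T_J;Q)\ge\tfrac23h\log s-1\ge\tfrac13h\log s.$$
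The sets $T_J$ are independent of each other and of the random bits, and there are at most $q$ answers, each binary. Hence
$$q\ge I\big((T_J)_J;Q\big)\ge\sum_J I(T_J;Q)\ge\binom{v+k-a}{k-a}\frac{h\log s}3=\Omega(mu^{k-a}\log n).$$

*Second term.* Let $p=\lfloor\sqrt{m/k}\rfloor$. If $p<3$, the second term is bounded by a constant and the first suffices. Otherwise, take a set $Z$ of $b-2$ variables and $k-b+2$ disjoint groups of $p$ further variables. Call a set a *candidate* if it consists of $Z$ and one variable from each group.

Let $C_{OM}=\emptyset$. Let $C_T$ contain $Z\cup\{x,y\}$ for all distinct $x,y$ in the same group, together with one uniformly random candidate. Then $|C_T|\le kp^2/2+1\le m$.

Fix the learner's random bits and run it for at most $q$ queries, answering according to the constraints $Z\cup\{x,y\}$ alone. A query answered "yes" contains at most one candidate, so at most $q$ candidates would change this run. For all the others the output is the same. It succeeds for at most one of them, since it must exclude the hidden candidate and include every other. Thus $q+1\ge\frac23p^{k-b+2}$. □

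Finally, the bounds supplied to WavAcq cannot be dropped when the arities differ and the user wavers.

**Proposition 4.** *Let $a<k\le n$. A deterministic learner for $B_{a,k}$ that is given no bound on the networks, and succeeds for every wavering user, asks at least $\binom{n-a}{k-a}$ queries for some user with $C_T=\emptyset$ and $|C_{OM}|=1$.*

*Proof.* Fix a set $Z$ of $a$ variables, and let $C$ consist of all $k$-sets containing $Z$. The user who answers according to $C$ is a wavering user for $C_T=\emptyset$ and $C_{OM}=\{Z\}$.

Suppose that some $S\in C$ is never asked. Every proper superset of $S$ contains another member of $C$, so the network $C\setminus\{S\}$ gives the same answers. The output must then succeed both for $C_T=C$ and for $C_T=C\setminus\{S\}$, with $C_{OM}=\emptyset$. It must exclude $S$ in the first case and include it in the second, a contradiction. □

## 5 Conclusions

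Acquisition with uncertain constraints does not require the user to report uncertainty faithfully. For a fixed language over a common domain, and given bounds $m$ and $u$, $O(\Phi(m,u)\log n)$ queries suffice to classify every example that is not doubtful, however the doubtful ones are answered. In the range of Theorem 2, wavering costs only a constant factor in the worst case when all arities are equal. When they differ, it forces a term $mu^{k-a}\log n$.

Several questions remain. A factor of up to $\log n$ separates our bounds when $m^{(k-b)/2}$ exceeds $u^{k-a}$. Outside the setting of Proposition 3, the number of palettes may be exponential in $|\Gamma|$. Unlike [14], we bound only the total number of queries and give no separate bound on the number of "I don't know" answers. The constants have not been optimized, and the algorithm has not been evaluated experimentally.

## References

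1. Abasi, H., Bshouty, N.H., Mazzawi, H.: On exact learning monotone DNF from membership queries. In: ALT (2014). arXiv:1405.0792
2. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Annals of Mathematics **194**(3), 795–815 (2021)
3. Angluin, D., Chen, J.: Learning a hidden hypergraph. Journal of Machine Learning Research **7**, 2215–2236 (2006)
4. Angluin, D., Kriķis, M., Sloan, R.H., Turán, G.: Malicious omissions and errors in answers to membership queries. Machine Learning **28**(2-3), 211–255 (1997)
5. Angluin, D., Slonim, D.K.: Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. Machine Learning **14**(1), 7–26 (1994)
6. Belmecheri, N., Gotlieb, A., Lazaar, N., Spieker, H.: Learning symbolic constraint representations from examples: A neuro-symbolic approach. arXiv:2609.12267 (2026)
7. Bessiere, C., Carbonnel, C., Dries, A., Hebrard, E., Katsirelos, G., et al.: Learning constraints through partial queries. Artificial Intelligence **319**, 103896 (2023)
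8. Bessiere, C., Carbonnel, C., Katsirelos, G.: Chain length and CSPs learnable with few queries. In: AAAI (2020)
9. Blum, A., Chalasani, P., Goldman, S.A., Slonim, D.K.: Learning with unreliable boundary queries. In: COLT (1995)
10. Chang, H., Fu, H.L., Shih, C.H.: Learning a hidden uniform hypergraph. Optimization Letters **12**, 55–62 (2018)
11. Damaschke, P.: Threshold group testing. In: General Theory of Information Transfer and Combinatorics, LNCS 4123. Springer (2006)
12. Frazier, M., Goldman, S., Mishra, N., Pitt, L.: Learning from a consistently ignorant teacher. In: COLT, pp. 328–339 (1994)
13. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2**(4), 285–318 (1988)
14. Tsouros, D.C., Stergiou, K., Bessiere, C.: Omissions in constraint acquisition. In: CP (2020)
15. Tsouros, D.C., Stergiou, K., Sarigiannidis, P.G.: Efficient methods for constraint acquisition. In: CP (2018)
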